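# Stochastic Optimization Using Simultaneous Perturbations and Arbitrary Lipschitz Penalty Functions

Claude

*Autonomous unpublished manuscript*

We study simultaneous perturbation stochastic approximation with a fixed penalty parameter and a penalty function that is only assumed to be Lipschitz. The cost is Lipschitz with a Lipschitz gradient, the perturbations and the measurement noise satisfy density and moment conditions, and the gains decay as $n^{-\alpha}$ and $n^{-\gamma}$ with $0<2\gamma<\alpha\le1$. If $\alpha+2\gamma>1$, then almost surely the penalized cost converges (possibly to $-\infty$) and every limit point is stationary in the limiting sense, which is stronger than Clarke stationarity. No convexity, tameness, chain rule, Sard condition or boundedness of the iterates is assumed. The same holds for gradient descent on any Lipschitz function with added isotropic Gaussian noise of size $n^{\gamma}$. For the simultaneous perturbation algorithm the threshold is sharp: if $\alpha+2\gamma<1$, a coercive penalty in two or more dimensions can be driven to infinity. The conclusion can also fail with noise of constant size, and with Bernoulli perturbations in high dimension.

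## 1 Introduction

Our subject is the problem

$$\min_{\theta\in G}L(\theta),\qquad G=\{\theta\in\mathbb R^d: q_j(\theta)\le0,\ j=1,\dots,s\},\tag{1}$$

where the $q_j$ are known and $L$ can only be measured with noise. Wang and Spall [1] proposed to combine the simultaneous perturbation (SP) gradient estimate [2] with the gradient of a penalty function $P$. Their convergence theorem needs a smooth $P$ and an angle condition that makes the mean step point toward a unique solution. Their best numerical results, however, came from a well-tuned nonsmooth penalty. They suggested that a Lipschitz penalty can be treated as if it were smooth, because the noise keeps the iterates off the null set where $\nabla P$ does not exist.

This raises a basic question. A Lipschitz function is differentiable almost everywhere. Does following its gradient, in the presence of noise, actually minimize it?

The positive answers that we know require more structure. Exact penalty methods have been analyzed under variational coherence, which is again an angle condition [3]. For nonconvex problems, the stochastic subgradient method has Clarke stationary limit points if the iterates are bounded, the function obeys a chain rule along curves, and a Sard condition holds [4, 5]. The last two properties hold for tame functions. Avoidance of the null set is studied in [6], where the convergence results also use the chain rule. Without such structure the deterministic method can cycle [7, 8]. General Lipschitz functions are handled by other algorithms, which smooth the function or average gradients over a neighborhood [9, 10, 11]. Their stationarity guarantees are of Clarke or Goldstein type.

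We show that the algorithm of [1], with a fixed penalty parameter and continuously distributed perturbations, works for **every** Lipschitz penalty, and that it reaches a stronger kind of stationarity. The reason is a feature usually regarded as a defect: the noise in the SP estimate grows without bound. This noise is also isotropic, so the algorithm locally resembles a reversible diffusion. A reversible diffusion at low temperature essentially cannot climb, however rough the function is. We also find how fast the noise must grow, and show that avoiding the null set is not enough.

The link between stochastic approximation and annealing is old [12], and it has been used for SP methods in [13, 14]. Our proof borrows three further ideas: total variation estimates for Euler schemes with measurable drift [15], $L^p$ estimates for annealing [16], and escape from a region through a local isoperimetric inequality [17]. The main new step, in Section 3.4, shows that an error of size $\eta$ in the diffusion approximation permits ascent only at a rate of about $\eta^2$.

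## 2 Constrained SPSA Algorithms

### 2.1 Lipschitz Penalty Functions

Fix $r>0$ and write $f=L+rP$. The main example is the exact penalty

$$P(\theta)=\max\{0,q_1(\theta),\dots,q_s(\theta)\}.\tag{2}$$

For a Lipschitz function, $\nabla f$ denotes any bounded Borel map that equals the gradient almost everywhere.

A vector $v$ is a *Fréchet subgradient* of $f$ at $x$ if $f(y)\ge f(x)+v^T(y-x)+o(|y-x|)$. The *limiting subdifferential* $\partial f(x)$ consists of the limits of Fréchet subgradients at points tending to $x$ [18]. We call $x$ **stationary** if $0\in\partial f(x)$.

Clarke stationarity only asks that $0$ lie in the convex hull of $\partial f(x)$. The difference matters for constraints. If $G=\{-1,1\}$, the infeasible point $0$ is Clarke stationary for the distance to $G$, but it is not stationary.

### 2.2 The Algorithm

The iteration of [1], with constant $r$, is

$$\theta_{n+1}=\theta_n-a_n\hat g_n-a_nr\nabla P(\theta_n),\qquad 
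\hat g_n=\frac{L(\theta_n+c_n\Delta_n)-L(\theta_n-c_n\Delta_n)+\epsilon_n}{2c_n}\,\Delta_n^{-1}.\tag{3}$$

Here $\epsilon_n$ is the difference of the two measurement errors, and $\Delta_n^{-1}$ is the vector of reciprocals of the entries of the perturbation $\Delta_n$. Separating out the term $\xi_n=\epsilon_n\Delta_n^{-1}/2$ gives the generic form

$$\theta_{n+1}=\theta_n-a_n\,(D_n+\xi_n/c_n).\tag{4}$$

Throughout, $(\mathcal F_n)$ is a filtration, $\theta_n$ is $\mathcal F_n$-measurable, and $D_n,\xi_n$ are $\mathcal F_{n+1}$-measurable. Constants $C$ are deterministic, may depend on $d$, and may change from line to line.

## 3 Convergence

### 3.1 Convergence Theorems

We first state a result for (4), under the following conditions.

- **(A.1)** $f:\mathbb R^d\to\mathbb R$ is Lipschitz.
- **(A.2)** $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$, with $a,c>0$ and $0<2\gamma<\alpha\le1$.
- **(A.3)** The $\xi_n$ are identically distributed, and $\xi_n$ is independent of $\mathcal F_n$. They have mean zero, covariance $I$, moments of all orders, and a density $p$ with $\int|p(x-v)-p(x)|\,dx\le C|v|^\beta$ for some $\beta\in(0,1]$.
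- **(A.4)** $|D_n|\le C$ and $|E[D_n|\mathcal F_n]-\nabla f(\theta_n)|\le Cc_n^\beta$. Given $\mathcal F_n$, the law of $\xi_n+c_nD_n$ is within $Cc_n^\beta$ of the law of $\xi_n$ in total variation.

**THEOREM 3.1** *Under (A.1–A.4), the following hold almost surely.*

*(i) Every limit point $\bar\theta$ with $f(\bar\theta)=\liminf f(\theta_n)$ is stationary.*

*(ii) If $\alpha+2\beta\gamma>1$, then $f(\theta_n)$ converges in $[-\infty,\infty)$ and every limit point is stationary. If in addition $f$ has bounded sublevel sets, then $(\theta_n)$ is bounded and its distance to the stationary set tends to zero.*

The proof occupies Sections 3.2–3.4. The last part of (A.4) follows from (A.3) when $D_n$ and $\xi_n$ are conditionally independent. Thus the theorem covers stochastic gradient descent with bounded unbiased gradient estimates and added Gaussian noise, with $\beta=1$.

For algorithm (3) we use these assumptions.

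- **(C.1)** $L$, $\nabla L$ and $P$ are Lipschitz.
- **(C.2)** The gains satisfy (A.2).
- **(C.3)** The entries $\Delta_{ni}$ are i.i.d. and symmetric, with a density of bounded variation supported in a compact subset of $\mathbb R\setminus\{0\}$. An example is the uniform law on $\{1/2\le|x|\le1\}$.
- **(C.4)** The $\epsilon_n$ are i.i.d., with a density of bounded variation and moments of all orders. The errors, the perturbations and the initial point are independent.

**THEOREM 3.2** *Assume (C.1–C.4) and $\alpha+2\gamma>1$. Then the conclusions of Theorem 3.1(ii) hold for algorithm (3) with $f=L+rP$. If the functions in (C.1) are only locally Lipschitz, then almost surely on the event that $(\theta_n)$ is bounded, $f(\theta_n)$ converges and all limit points are stationary.*

*Proof* We check (A.3) and (A.4) for an arbitrary $\beta<1$.

- The vector $\xi_n$ has mean zero, and its covariance is a multiple of $I$. Dividing $\xi_n$ and $c_n$ in (4) by the same constant makes it $I$.
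- The vector $\Delta_n^{-1}$ has a density of bounded variation. Conditioning on $\epsilon_n$ bounds the integral in (A.3) by $E\min\{2,C|v|/|\epsilon_n|\}\le C|v|^\beta E|\epsilon_n|^{-\beta}$. The last expectation is finite because $\epsilon_n$ has a bounded density.
- We have $D_n=s_n\Delta_n^{-1}+r\nabla P(\theta_n)$ with $s_n=\Delta_n^T\nabla L(\theta_n)+O(c_n)$. So $D_n$ is bounded and its bias is $O(c_n)$.
- We have $\xi_n+c_nD_n=\frac12(\epsilon_n+2c_ns_n)\Delta_n^{-1}+c_nr\nabla P(\theta_n)$. Given $\Delta_n$, the shift of $\epsilon_n$ costs $O(c_n)$ in total variation. The remaining translation costs $O(c_n^\beta)$.

Now take $\beta$ close to $1$. For the local statement, multiply $L$ and $P$ by a smooth cutoff equal to $1$ on a ball of large integer radius. The modified and original runs agree as long as the iterates and measurement points stay in that ball. □

**COROLLARY 3.3** *Assume (C.1–C.4) and $\alpha+2\gamma>1$. Let $P$ be given by (2) with Lipschitz $q_j$. Suppose that $r|v|>\sup|\nabla L|$ whenever $\theta\notin G$ and $v\in\partial P(\theta)$. Then almost surely every limit point $\bar\theta$ is feasible and satisfies, for some multipliers $\lambda_j$,*

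$$0\in\nabla L(\bar\theta)+\sum_j\lambda_j\,\partial q_j(\bar\theta),\qquad\lambda_j\ge0,\quad\lambda_jq_j(\bar\theta)=0.$$

*Proof* Stationarity means $-\nabla L(\bar\theta)\in r\,\partial P(\bar\theta)$, which forces $\bar\theta\in G$. Every limiting subgradient of a maximum of Lipschitz functions is a convex combination of limiting subgradients of the active functions [19, Theorem 3.46]. □

For example, let $G$ be any nonempty closed set and let $P=q_1$ be the distance to $G$. Its limiting subgradients have norm one outside $G$ and are limiting normals on $G$ [18, Example 8.53]. So the condition $r>\sup|\nabla L|$ suffices, whatever the shape of $G$.

### 3.2 Comparison with a Diffusion

Put $T_n=a_n/c_n^2$, which decreases to zero like $n^{-(\alpha-2\gamma)}$. The noise in one step of (4) has covariance $a_nT_nI$. We therefore compare (4) with the diffusion at temperature $T$,

$$dZ_t=-\nabla f(Z_t)\,dt+\sqrt T\,dW_t.\tag{5}$$

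We use the following standard facts. Since the drift is bounded, Girsanov's theorem gives a unique weak solution. Over times $O(T)$, its density relative to the driftless process has bounded moments of all orders. The process is symmetric for $e^{-2f/T}dx$, with Dirichlet form $\frac T2\int|\nabla\varphi|^2e^{-2f/T}dx$ [20].

We also use a consequence of Burkholder's inequality. Let $\omega_i$ be martingale differences with bounded conditional moments of every order, and let $w_i$ be deterministic. For any $\kappa,q>0$, the bound

$$\Big|\sum_{i=m}^nw_i\omega_i\Big|\le n^\kappa\Big(\sum_{i=m}^nw_i^2\Big)^{1/2}\tag{6}$$

fails with probability at most $Cn^{-q}$. Hence it holds almost surely for all large $n$ and all $m\le n$.

**LEMMA 3.4** *Fix $S>0$. Let $n$ be large and $1\le m\le S/c_n^2$. Run (5) from $\theta_n$ at temperature $T_n$ for time $\sum_{i=n}^{n+m-1}a_iT_i/T_n$. Given $\mathcal F_n$, the total variation distance between its final law and the law of $\theta_{n+m}$ is at most $C(m^{-1/2}+\eta_0)$, where $\eta_0=c_n^\beta\log n+n^{2\gamma-1}$.*

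*Proof* We first record a local limit estimate. Consider a weighted sum of $l$ copies of $\xi_n$, with positive weights within a factor two of each other, normalized to have covariance $I$. Let $p_l$ be its density and $\mathsf n$ the standard normal density. For $l$ at least some constant $l_0$,

$$\|\nabla^k(p_l-\mathsf n)\|_1\le Cl^{-1/2},\qquad k=0,1,2.\tag{7}$$

This is the classical Fourier argument, based on $\|H\|_1\le C\max_{|\nu|\le d+1}\|\partial^\nu\hat H\|_1$. For $|\omega|\le\delta\sqrt l$ with $\delta$ small, Taylor's formula gives $\hat p_l=\exp(-|\omega|^2/2+R)$. Here $|R|\le|\omega|^2/4$ and $|\partial^\nu R|\le Cl^{-1/2}(1+|\omega|)^3$ for $0\le|\nu|\le d+1$. This region contributes $O(l^{-1/2})$.

By (A.3), $|\hat p(\omega)|\le C|\omega|^{-\beta}$, and $|\hat p|$ is bounded away from $1$ outside any neighborhood of $0$. In each term of $\partial^\nu\hat p_l$, all but $d+1$ of the $l$ factors are undifferentiated. So the remaining region contributes an exponentially small amount. This proves (7).

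Now rescale. Set $h=c_n$, $X_i=(\theta_{n+i}-\theta_n)/T_n$, and

$$F(x)=\big(f(\theta_n+T_nx)-f(\theta_n)\big)/T_n.\tag{8}$$

Then $X_{i+1}=X_i-h_i\xi_{n+i}-h_i^2B_i$, where

$$h_i=\frac{a_{n+i}}{c_{n+i}T_n}\in[h/2,h],\qquad B_i=\frac{T_n}{T_{n+i}}D_{n+i}.$$

The conditional mean of $B_i$ is $\nabla F(X_i)+O(\eta_0)$. The diffusion becomes $dZ=-\nabla F(Z)dt+dW$, $Z_0=0$, observed at time $t_m$, where $t_i=\sum_{j<i}h_j^2$. Let $e_i$ be the total variation distance between $X_i$ and $Z_{t_i}$.

Take a continuous $\varphi$ with $|\varphi|\le1$, and put

$$u_i(x)=E\varphi\Big(x-\sum_{j=i}^{m-1}h_j\xi_{n+j}\Big),\qquad v_t(x)=E\varphi(x+W_{t_m-t}).$$

Write $l=m-i-1$. For $l\ge l_0$ and $t\in[t_i,t_{i+1}]$, (7) gives

$$|\nabla u_{i+1}|\le\frac C{h\sqrt l},\qquad|\nabla^2u_{i+1}|\le\frac C{h^2l},\qquad|\nabla u_{i+1}-\nabla v_t|\le\frac C{hl}.$$

By telescoping,

$$E\varphi(X_m)-u_0(0)=\sum_{i<m}E\big[u_{i+1}(X_i-h_i\xi_{n+i}-h_i^2B_i)-u_{i+1}(X_i-h_i\xi_{n+i})\big].$$

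The terms with $l<l_0$ are $O(h^\beta)$, by the last part of (A.4). By Taylor's formula, each other term equals

$$-\int_{t_i}^{t_{i+1}}E(\nabla F^T\nabla v_t)(X_i)\,dt+O\big(h/l+\eta_0h/\sqrt l\big).$$

For the diffusion, Itô's formula gives

$$E\varphi(Z_{t_m})-v_0(0)=-\int_0^{t_m}E(\nabla F^T\nabla v_t)(Z_t)\,dt,\tag{9}$$

and the last $l_0$ intervals contribute $O(h)$.

Let $\mathsf n_t$ be the heat kernel. It satisfies $\|\nabla \mathsf n_{t+\tau}-\nabla \mathsf n_t\|_1\le C\min\{t^{-1/2},\tau t^{-3/2}\}$. Applying (9) at two terminal times, we find that the laws of $Z_{t+\tau}$ and $Z_t$ are within $C(\tau/t+\sqrt\tau)$ in total variation. So for $t\in[t_i,t_{i+1}]$, the laws of $Z_t$ and $X_i$ are within $e_i+C(h+1/(i+1))$.

Also $|u_0(0)-v_0(0)|\le Cm^{-1/2}$. Subtracting the two expansions gives

$$e_m\le C(m^{-1/2}+\eta_0)+Ch\sum_{i<m}(m-i)^{-1/2}e_i.$$

The same holds for all smaller $m$, and $e_0=0$. Substituting this inequality into itself once yields $e_m\le C(m^{-1/2}+\eta_0)+Ch^2\sum_{i<m}e_i$. Gronwall's lemma finishes the proof, since $mh^2\le S$. □

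### 3.3 Descent Near Nonstationary Points

**LEMMA 3.5** *Suppose $\bar x$ is not stationary. There are $\rho,\delta,S>0$ such that, for large $n$ and $m=\lceil S/c_n^2\rceil$,*

$$E[f(\theta_{n+m})-f(\theta_n)\mid\mathcal F_n]\le-\delta\sum_{i=n}^{n+m-1}a_i\qquad\text{on }\{|\theta_n-\bar x|<2\rho\}.$$

*Proof* Choose $\rho,\sigma>0$ such that all Fréchet subgradients on $B(\bar x,3\rho)$ have norm at least $\sigma$. The function $F$ in (8) then has this property on $B(0,\rho/T_n)$.

Take a closed ball $\bar B(x,s)$ inside that region, and minimize $F(z)+\sigma|z-x|^2/(2s)$ over it. An interior minimizer would have a Fréchet subgradient of norm less than $\sigma$. So a minimizer $x'$ lies on the boundary, and $F(x')\le F(x)-\sigma s/2$.

Let $\pi=e^{-2F}dx$. Let $\varphi$ be smooth and supported in $B(0,R)$, where $R$ is fixed and $n$ is large. Integrating along segments parallel to $x'-x$ gives

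$$\int_{B(x,1)}\varphi^2\le2\int_{B(x',1)}\varphi^2+2s^2\int_{B(x,s+1)}|\nabla\varphi|^2.$$

Since $F$ is Lipschitz, it follows that

$$\int_{B(x,1)}\varphi^2d\pi\le Ce^{-\sigma s}\int_{B(x,s+1)}\varphi^2d\pi+C_s\int_{B(x,s+1)}|\nabla\varphi|^2d\pi,$$

with $C$ independent of $s$. This also holds trivially when $B(x,1)$ misses the support. Integrate over $x$, and fix $s$ with $C(s+1)^de^{-\sigma s}\le1/2$. We obtain

$$\lambda\int\varphi^2d\pi\le\tfrac12\int|\nabla\varphi|^2d\pi,$$

where $\lambda>0$ does not depend on $R$ or $n$. Hence the rescaled diffusion, killed on leaving $B(0,R)$, has a semigroup of norm at most $e^{-\lambda t}$ on $L^2(\pi)$.

Girsanov's theorem and the Cauchy–Schwarz inequality give $E|\varphi(Z_1)|\le C\|\varphi\|_{L^2(\pi)}$ for every measurable $\varphi$. Take $R=(\sup|\nabla f|+1)t$, so that an exit before time $t$ has exponentially small probability. Then, as $t\to\infty$,

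$$\Pr\{F(Z_t)>-\lambda t/2\}\le o(1)+Ce^{-\lambda t}\,\pi\big(B(0,R)\cap\{F>-\lambda t/2\}\big)^{1/2}\le o(1)+CR^{d/2}e^{-\lambda t/2}.$$

Also $EF(Z_t)^2\le Ct^2$. So we can fix $S$ such that $EF(Z_t)\le-\lambda S/4$ for $|t-S|\le1$ and large $n$.

Now $t_m\to S$, the distance in Lemma 3.4 tends to zero, and $F(X_m)$ is bounded in $L^2$. Thus $EF(X_m)\le-\lambda S/5$ for large $n$. Finally, $\sum_{i=n}^{n+m-1}a_i\sim ST_n$. □

### 3.4 Absence of Ascent

**PROPOSITION 3.6** *If $\alpha+2\beta\gamma>1$, there is $\nu>0$ such that, for all large $N$,*

$$\Pr\Big\{\max_{N\le n\le2N}f(\theta_n)>f(\theta_N)+N^{-\nu}\ \Big|\ \mathcal F_N\Big\}\le N^{-\nu}.$$

*Proof* Condition on $\mathcal F_N$, and normalize so that $\theta_N=0$ and $f(0)=0$. Fix a small $\kappa\in(0,\gamma)$ and put

$$T=T_N,\qquad m=\lceil N^{-\kappa}/c_N^2\rceil,\qquad M=\lceil N^\kappa\rceil,\qquad K=\lceil N/m\rceil,\qquad J=K+2M.$$

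For $k\le J$, the times $n_k=N+km$ lie in $[N,3N]$.

**Step 1: blocks.** Extend $f$ from $[-N^2,N^2]^d$ by reflections to a periodic Lipschitz function $\tilde f$, and put $U=\tilde f/T$. Let $Q_k$ be the transition kernel of (5) for $\tilde f$, with the temperature and duration that Lemma 3.4 assigns to the block $[n_k,n_{k+1}]$. This duration is of order $TN^{-\kappa}$. Write $Q_{k,j}=Q_k\cdots Q_{j-1}$, with $Q_{k,k}$ the identity.

Call a block *bad* if the iterates move farther than $T$ from its starting point. By (6), this has conditional probability smaller than any power of $N$. The same is true for the diffusion.

Let $Y_k=\theta_{n_k}$ until the first bad block. On that block let $Y$ stay put. Afterwards let it follow the kernels $Q_k$, staying put whenever the proposed jump exceeds $T$. Then always $|Y_{k+1}-Y_k|\le T$, so $Y$ remains deep inside the cube where $f=\tilde f$. By Lemma 3.4, the conditional law of $Y_{k+1}$ is within

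$$N^\kappa(N^{-\beta\gamma}+N^{2\gamma-1})\tag{10}$$

of $Q_k(Y_k,\cdot)$ in total variation.

**Step 2: a Lyapunov function.** Let $\|\cdot\|_p$ refer to the uniform probability measure on a period cell. Put $p_k=2T/T_{n_k}$, so that $2\le p_k\le p_{k+1}$. The kernel $Q_k$ preserves $e^{-p_kU}dx$ on the torus. For periodic $\varphi$, Jensen's inequality therefore gives

$$\|e^{-U}Q_k\varphi\|_{p_k}\le\|e^{-U}\varphi\|_{p_k}\le\|e^{-U}\varphi\|_{p_{k+1}}.$$

By induction, $\|e^{-U}Q_{k,j}e^U\|_2\le1$.

Next let $w\ge0$ be periodic with $\|w\|_2\le1$. Let $Z^0$ be the driftless increment over one block. Girsanov's theorem and the Cauchy–Schwarz inequality give

$$Q_k(e^Uw)(x)\le Ce^{U(x)}\big(Ew(x+Z^0)^2\big)^{1/2}\le N^Ce^{U(x)},$$

because the wrapped Gaussian has density at most $N^C$. Hence $Q_{k,j}e^U\le N^Ce^U$ pointwise. Define

$$V_k=\log\sum_{j=k}^JQ_{k,j}(1+e^U).$$

Then, using Jensen's inequality for the second claim,

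$$U^+\le V_k\le U^++C\log N,\qquad Q_kV_{k+1}\le V_k.\tag{11}$$

For $k\le K+M$, define the dissipation $\Gamma_k=V_k-Q_{k,k+M}V_{k+M}$. Since $M$ blocks last a time of order $T$, we have $0\le\Gamma_k\le C\log N$.

**Step 3: small dissipation implies small oscillation.** We claim that, for $|y'-y|\le2T$ and $k\le j\le k+M$,

$$|Q_{k,j}V_j(y')-V_k(y)|\le N^\kappa\sqrt{\Gamma_k(y)}.\tag{12}$$

Let $\mu=Q_{k,k+M}(y,\cdot)$, $\mu'=Q_{k,k+M}(y',\cdot)$ and $R=d\mu'/d\mu$. Every moment of $R$ under $\mu$ is bounded. To see this, add to the path from $y$ a shift that goes linearly from $y'-y$ to $0$. The new path starts at $y'$, has bounded drift, and ends with law $\mu$. Girsanov's theorem compares it with the diffusion from $y'$, and conditional Jensen passes the moment bounds to the endpoints.

Put $H=V_{k+M}-V_k(y)$ and $\Gamma=\Gamma_k(y)=-\mu(H)$. Since $\mu(e^H)\le1$, we have $\mu(e^H-1-H)\le\Gamma$. By (11), $|H(z)|\le C\log N+C|z-y|/T$. We use the elementary inequalities

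$$x^2\le C(e^x-1-x)(1+|x|),\qquad(e^x-1)^2\le C(e^x-1-x)(1+e^x).$$

With the Cauchy–Schwarz inequality they give

$$\mu'(|H|)+\mu'(|e^H-1|)\le C\sqrt\Gamma\ \big[\mu\big(R^2(1+|H|+e^H)\big)\big]^{1/2}.$$

Here $\mu(R^2|H|)\le C\log N$. For any $\delta\in(0,1)$, Hölder's inequality gives

$$\mu(R^2e^H)\le\mu(e^H)^{1-\delta}\mu(R^{2/\delta}e^H)^\delta\le C_\delta N^{C\delta}.$$

Taking $\delta$ small, we obtain

$$\mu'(|H|)+\mu'(|e^H-1|)\le N^{\kappa/2}\sqrt\Gamma.\tag{13}$$

By (11),

$$V_k(y)+\mu'(H)\le Q_{k,j}V_j(y')\le V_k(y'),$$

so (13) gives the lower half of (12).

For the upper half, let $A=\sum_{j=k}^{k+M-1}Q_{k,j}(1+e^U)$. Each summand is comparable to $1+e^U$, so $A(y')\le CA(y)$. Moreover,

$$A(y)e^{-V_k(y)}=1-\mu(e^H)\le\min\{1,\Gamma\}\le\sqrt\Gamma.$$

Therefore

$$e^{V_k(y')-V_k(y)}=A(y')e^{-V_k(y)}+\mu'(e^H)\le1+N^\kappa\sqrt\Gamma,$$

which completes (12).

**Step 4: the dissipation absorbs the error.** Put $\eta=N^{3\kappa}(N^{-\beta\gamma}+N^{2\gamma-1})$. Let $E_i$ denote conditional expectation at block $i$. Take $\varphi=Q_{i+1,j}V_j$, where $i<K+M$ and $i+1\le j\le i+M$.

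Since $\bar B(Y_i,T)\subset\bar B(Y_{i+1},2T)$, (12) bounds the oscillation of $\varphi$ on $\bar B(Y_i,T)$ by $2N^\kappa\sqrt{\Gamma_{i+1}(Y_{i+1})}$. The tail of $Q_i(Y_i,\cdot)$ outside that ball contributes negligibly, because $\varphi=U^++O(\log N)$. So (10) gives

$$E_i\varphi(Y_{i+1})-Q_i\varphi(Y_i)\le\eta\,E_i\sqrt{\Gamma_{i+1}(Y_{i+1})}+N^{-5}.\tag{14}$$

Write $v_k=EV_k(Y_k)\ge0$ and $g_k=E\Gamma_k(Y_k)$. For $k\le K$, sum (14) over $k\le i<k+M$ with $j=k+M$. The left side telescopes in expectation, and we get

$$g_k\le v_k-v_{k+M}+\eta\sum_{i=k+1}^{k+M}\sqrt{g_i}+MN^{-5}.$$

Now sum over $0\le k\le K$. We have $v_k\le CM$ for $k<M$, and $g_k\le C\log N$ for all $k$. Also $\eta M\sqrt{g_i}\le(g_i+\eta^2M^2)/2$. Hence

$$\sum_{k\le K+M}g_k\le CM^2(1+\eta^2K).$$

By (11), and (14) with $j=i+1$, the nonnegative process $V_k(Y_k)$ is a supermartingale up to nonnegative errors. Their expected sum over $k<K$ is at most $\eta(K\sum g_k)^{1/2}+1\le CM(1+\eta^2K)$. Optional stopping and (11) give, for $x>0$,

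$$\Pr\Big\{\max_{k\le K}f(Y_k)\ge x\Big\}\le\frac{CTM(1+\eta^2K)}x.$$

The numerator is at most

$$CN^{8\kappa}\big(N^{2\gamma-\alpha}+N^{1-\alpha-2\beta\gamma}+N^{4\gamma-1-\alpha}\big).$$

All three exponents in parentheses are negative; the last one is because $4\gamma<2\alpha\le1+\alpha$. For small $\kappa$, the numerator is therefore at most $N^{-3\nu}$ for some $\nu>0$.

Take $x=N^{-\nu}/2$. If no block is bad, $f$ changes by at most $CT$ within each block. The proposition follows. □

*Proof of Theorem 3.1* The nonstationary points can be covered by countably many balls $B(\bar x,\rho)$ from Lemma 3.5. Fix one of them. Divide time into deterministic blocks by $n_{k+1}=n_k+\lceil S/c_{n_k}^2\rceil$. The increment of $f$ over a block, divided by $T_{n_k}$, has bounded conditional moments of all orders.

Consider windows that start at $n$ and on which $\sum a_i\le t_0$, for a fixed $t_0$. Such a window ends before $Cn$. By (6), two kinds of sums over it are almost surely $O(n^\kappa\sqrt{T_n})=o(1)$: those of $a_i\xi_i/c_i$, and those of the centered block increments of $f$.

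Let $x\in B(\bar x,\rho)$ be a limit point, and choose $t_0$ small. A late window starting close to $x$ stays in $B(\bar x,2\rho)$. By Lemma 3.5, $f$ falls by at least $\delta t_0-o(1)$ over a maximal such window. Thus $\liminf f(\theta_n)<f(x)$, which proves (i).

For (ii), apply Proposition 3.6 at $N,2N,4N,\dots$. This gives

$$\Pr\Big\{\sup_{n\ge N}f(\theta_n)>f(\theta_N)+CN^{-\nu}\ \Big|\ \mathcal F_N\Big\}\le CN^{-\nu}.$$

In particular, $\limsup f(\theta_n)<\infty$ almost surely. For rationals $b<b'$, apply the same bound at the first time after $N$ at which $f(\theta_n)<b$. For large $N$, the probability of infinitely many upcrossings of $[b,b']$ is then at most $CN^{-\nu}$, so it is zero. Hence $f(\theta_n)$ converges in $[-\infty,\infty)$, and (i) applies to every limit point. With bounded sublevel sets the sequence is bounded, and the last claim follows. □

## 4 Counterexamples

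Both examples use a ratchet: fine oscillations with zero mean slope that nevertheless push the iterates in one direction. Let $b(\psi)=\cos\psi+\cos2\psi$.

**LEMMA 4.1** *There are absolute constants $A_0,\kappa_0>0$ with the following property. Let $\zeta,\zeta'$ be i.i.d., with a characteristic function $\phi$ that is positive and nonincreasing on $[0,\infty)$. Let $0<A\le A_0$, $k>0$ and $\phi(k)\le\kappa_0A^2$. For any real $\psi_0$, put*

$$\psi_1=\psi_0-k\zeta,\qquad\psi_2=\psi_1-Ab(\psi_1)-k\zeta'.$$

*Then $Eb(\psi_2)\le-A^2\phi(k)/8$.*

*Proof* We have $E[b(\psi_2)|\psi_1]=\phi(k)H_1(\psi_1)+\phi(2k)H_2(\psi_1)$, where $H_j(\psi)=\cos(j\psi-jAb(\psi))$.

The averages of $b\sin j\psi$ over a period vanish. Those of $b^2\cos\psi$ and $b^2\cos2\psi$ are $1/2$ and $1/4$. So $H_1$ and $H_2$ have averages $-A^2/4+O(A^3)$ and $-A^2/2+O(A^3)$.

Their Fourier coefficients are absolutely summable, uniformly in $A\le1$. Hence $EH_j(\psi_1)$ differs from the average of $H_j$ by at most $C\phi(k)$. For small $A_0$ and $\kappa_0$, both expectations are at most $-A^2/8$. □

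We also need a variant of (6). It remains valid, up to a constant, when $\omega_i$ is $\mathcal F_{i+1}$-measurable and only $E[\omega_i|\mathcal F_{i-2}]=0$. To see this, split the indices modulo three.

**PROPOSITION 4.2** *Let $d\ge2$, $L=0$ and $r=1$. Assume (C.2–C.4) with centered Gaussian $\epsilon_n$, and suppose $\alpha+2\gamma<1$. There is a continuously differentiable Lipschitz constraint function $q_1$, with $G$ nonempty and $q_1\to\infty$ at infinity, for which algorithm (3) with $P=\max\{0,q_1\}$ has $P(\theta_n)\to\infty$ with positive probability, from any initial point.*

*Proof* Let $u=(\theta^{(1)}+\theta^{(2)})/\sqrt2$, and let $y$ collect the orthogonal coordinates. The $u$-component $\zeta_n$ of $\xi_n$ is $\epsilon_n$ times an independent variable whose density is continuous and positive at $0$. So its characteristic function $\phi$ is positive, decreases to $0$, and satisfies $\phi(k)\ge1/(Ck)$ for $k\ge1$.

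Choose $\mu$ with $\gamma<\mu<1-\alpha-\gamma$, then $\nu\in(0,1)$ with $(1-\nu)\mu>\gamma$. Put $p=\alpha/\mu$, $\Phi(u)=|u|^{p+1}/(p+1)$, and

$$q_1=(1+u^2)^{\nu/2}+\int_0^ub(\Phi(t))\,dt+\sqrt{1+|y|^2}-3.$$

The oscillatory integral is bounded, so $q_1$ has the stated properties. Let $z_n=\frac12(A_0/a_n)^{1/p}$, which is of order $n^\mu$.

Suppose $z_n\le u_n\le2z_n$, and set $A=a_nu_n^p\in[2^{-p}A_0,A_0]$ and $k=A/c_n$. The phases $\Phi(u_{n+1})$ and $\Phi(u_{n+2})$ then follow the recursion of Lemma 4.1, up to three errors:

- linearizing $\Phi$ costs $O(T_n/z_n)$;
- the first term of $q_1$ costs $O(z_n^{\nu-1})$;
- the change in the gains costs $O(1/(nc_n))$.

These bounds hold in conditional mean, after truncating the errors at $1$, and each is $o(c_n)$. So for some $\delta>0$ and all large $n$,

$$E[\partial_uP(\theta_{n+2})|\mathcal F_n]\le-\delta c_n\qquad\text{on }\{z_n\le u_n\le2z_n\}.\tag{15}$$

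Fix $\kappa$ with $2\kappa<\mu-\gamma$, and take $N$ large. With positive probability, $u_N>2z_N$ and the bounds (6) for the centered increments of $u$ hold at all later times. We work on this event.

Suppose that $n>N$ is the first time with $u_n<z_n$. Let $m<n$ be the last time with $u_m>2z_m$, and put $S=\sum_{i=m}^{n-1}a_ic_i$. Then $\sum_{i=m}^{n-1}a_iT_i\le CS/c_n$, so (15) and (6) give

$$u_n-u_m\ge\delta S-Cn^\kappa\sqrt{S/c_n}-C\ge\tfrac12\delta S-Cn^{2\kappa+\gamma}.$$

Since $\mu<1-\alpha-\gamma$, we have $z_n-z_m\le\delta S/4$. Therefore $u_n\ge2z_n-Cn^{2\kappa+\gamma}>z_n$, a contradiction. Hence $u_n\ge z_n$ for all $n\ge N$. □

The next example keeps the iterates bounded. It concerns (4) with $D_n=\nabla f(\theta_n)$, the power gains of (A.2), $0\le2\gamma<\alpha\le1$, and i.i.d. noise.

**PROPOSITION 4.3** *Suppose that one of the following holds:*

*(a) $\gamma=0$, $d\ge2$, and $\xi_n$ is standard Gaussian;*

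*(b) $d$ exceeds an absolute constant, and $\xi_n=\epsilon_n\Delta_n^{-1}/2$ with centered Gaussian $\epsilon_n$ and independent symmetric $\pm1$ perturbations.*

*Then there is a Lipschitz $f$ with bounded sublevel sets and a single stationary point, for which the iterates are almost surely bounded and have a nonstationary limit point. This $f$ is smooth off a hyperplane, which the iterates almost surely never visit after the first step.*

*Proof* Use orthonormal coordinates $(u,x,y)$, where $y=\theta^{(d)}$ and $x\in\mathbb R^{d-2}$. In case (a), take $u=\theta^{(1)}$. In case (b), take $u$ proportional to $\theta^{(1)}+\dots+\theta^{(d')}$, with $d'<d$ even and large.

Let $\phi$ be the characteristic function of the $u$-component of $\xi_n$. In case (a), $\phi$ decreases to $0$. In case (b), it decreases to $\binom{d'}{d'/2}2^{-d'}$, which is positive and small. So we can fix $\lambda,\phi_*>0$ such that

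$$\phi_*\le\phi\big(A/(\lambda c_n)\big)\le\kappa_0A^2\qquad\text{for all }n\text{ and all }A\in[A_0/2,A_0].$$

Fix $0<\nu<\alpha-2\gamma$, a large $K$, a small $\sigma>0$, and a rapidly increasing sequence $N_j$. Put $w_j=\lambda a_{N_j}/A_0$ and $\ell_j=9\lambda w_j/K$. Take smooth $[0,1]$-valued cutoffs as follows.

- The $\chi_j$ have disjoint supports in $[\ell_j/2,3N_j^{-\nu}]$, equal $1$ on $[\ell_j,2N_j^{-\nu}]$, and satisfy $|\chi_j'|\le3/\ell_j$.
- The function $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

With $B(\psi)=\sin\psi+\frac12\sin2\psi$, define

$$f=\sigma\sqrt{1+u^2}+\sum_i\sqrt{1+x_i^2}+K|y|+\chi(u)\sum_j\chi_j(|y|)\,\lambda w_jB(u/w_j).$$

This function is Lipschitz, and $\operatorname{sign}(y)\,\partial_yf\ge K/2$ for $y\ne0$. Its restriction to $\{y=0\}$ is smooth, with a gradient that vanishes only at the origin. So the origin is the only stationary point. The $y$-component of the noise is Gaussian, so the hyperplane is never hit.

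We next bound the iterates. Let $v$ be any coordinate or its negative. There is $\delta>0$ with $\partial_vf\ge\delta$ for $v>R$, where $R=0$ for $\pm y$ and $R=2$ otherwise. Cutting the sum at $2m,4m,\dots$ and using (6), we have almost surely, for large $m$ and all $n>m$,

$$\Big|\sum_{i=m}^{n-1}a_i\xi_i/c_i\Big|\le\frac\delta2\sum_{i=m}^{n-1}a_i+Cm^{2\kappa}T_m.$$

Thus $v_m\le R$ infinitely often. If $m$ is the last such time before $n$, then

$$v_n\le R+Cm^{2\kappa}T_m-\frac\delta2\sum_{i=m}^{n-1}a_i.$$

Take $\kappa$ small, and treat $m<n/2$ and $m\ge n/2$ separately. We get $v_n\le R+n^{-\nu}$ for large $n$. So the iterates are bounded, and eventually $|y_n|\le n^{-\nu}$.

Now let $N_j\le n\le2N_j$, $|u_n|\le1/2$ and $|y_n|\le N_j^{-\nu}$. Since the noise in $y$ has a bounded density, the conditional probability that a cutoff differs from $1$ at time $n+1$ or $n+2$ is at most $C/K+o(1)$. Apply Lemma 4.1 to the phase $u/w_j$, with $A=\lambda a_n/w_j\in[A_0/2,A_0]$ and $k=A/(\lambda c_n)$. This gives

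$$E[\partial_uf(\theta_{n+2})|\mathcal F_n]\le-\lambda A_0^2\phi_*/32+C\sigma+C/K+o(1),$$

where $C$ does not depend on $\sigma$ or $K$. For suitable $\sigma$ and $K$, the right side is eventually below a negative constant.

If $\theta_n\to0$, this estimate applies throughout $[N_j,2N_j]$ for all large $j$. By (6), $u$ would then increase by at least a fixed amount over each of these intervals, which is impossible. So almost surely the bounded sequence $(\theta_n)$ has a nonzero limit point, and that point is not stationary. □

These examples do not satisfy the angle condition of [1], so they do not contradict the theorem there. Proposition 4.3 shows that avoiding the nondifferentiability set does not by itself give convergence to stationary points in our sense. It makes no claim about Clarke stationarity.

## 5 Conclusions and Remarks

Under (C.1–C.4) and $\alpha+2\gamma>1$, the penalty-function algorithm has only stationary limit points, whatever the Lipschitz penalty. The result can fail when $\alpha+2\gamma<1$. The classical exponents $(\alpha,\gamma)=(1,1/6)$ lie on the good side of this threshold. The popular exponents $(0.602,0.101)$, used in the experiments of [1], lie on the other side. The counterexamples rely on very fine oscillations and do not suggest failure for ordinary penalties.

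Several questions remain open. We have not settled the boundary case $\alpha+2\gamma=1$. Our sharpness proof uses the frequent occurrence of very small noise in the SP estimate. For added Gaussian noise we know only that $\alpha+2\gamma>1$ suffices and that $\gamma=0$ can fail. Finally, we have kept the penalty parameter fixed, and we claim neither a rate of convergence nor convergence of the iterates to a single point.
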